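# Critical Window of Random Threshold Networks with Rearranged Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exchanging thresholds between nodes can make a Random Threshold Network ordered or chaotic. We determine how far this effect can go when the exchange is optimal. We consider $N\to\infty$ nodes with Poissonian connectivity of mean $K$ and random weights $\pm1$. Thresholds are Poissonian ($\beta=1$) or discretized Gaussian, with large mean $h$ and variance $h^\beta$, $0<\beta<2$. For $K$ of order $h^2/\ln h$, the annealed critical line $h^2/(2\ln h)$ opens into a window with edges $K_\pm\sim h^2/[(2\mp\beta)\ln h]$. Below $K_+$, some arrangement sends all $2^N$ states to one fixed point. Above $K_+$, every arrangement leaves some pair of states a finite fraction apart for a time of order $\ln N$. Above $K_-$, for any fixed time, some arrangement sustains a damaged fraction of at least $1/K$. Below $K_-$, the damage that any arrangement can sustain is smaller than every power of $K$. For Poissonian thresholds the window runs from two thirds of the annealed value to twice that value. Arrangements that ignore the signs of the weights cannot raise the leading term of the critical line.

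## I. Introduction

Random Boolean networks [1] and Random Threshold Networks (RTN) [2,3] pass from order to chaos as their connectivity grows. In the annealed approximation [4], the transition occurs where the expected damage $\bar d$, one step after a one-bit perturbation, equals one. Rigorous results on this criterion concern networks whose update rules are assigned at random [5,6].

Rohlf [7] calculated the critical line of RTN with inhomogeneous thresholds. For a large mean threshold $h$ he obtained $K_c\sim h^2/(2\ln h)$. He then exchanged thresholds between nodes so as to correlate them with the in-degree, and observed numerically that this alone carries a network across the transition, in either direction.

Correlations between rules and topology have since been treated by linear stability analysis in a semi-annealed approximation [8,9] and by related mean-field methods [10]. These approaches predict the stability of a given assignment of rules. Chaos has also been suppressed by external driving [11,12], and threshold interventions have been optimized for monotone cascades [13]. We know of no result that bounds what *all* assignments of a given set of thresholds can do to a signed network.

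In this paper, we ask over what range of connectivities the arrangement of the thresholds decides the phase. All results concern the quenched network, and we measure damage in the worst case over initial states.

First, we allow each threshold of a homogeneous network to move by at most $w$. For large $K$, $h\le K^{0.6}$ and $\bar d\ge\ln K$, the smallest $w$ that makes the damage decay geometrically is $\bar d$, up to constant factors. The value of $\bar d$ in the chaotic phase thus measures the adjustment needed to restore order.

Next, we allow only exchanges of thresholds and locate both edges of the resulting window. They depend on the variance exponent $\beta$ at leading order.

Last, we show that rules based on the wiring alone, including the exchange algorithm of [7], cannot extend order beyond the leading term of the annealed line.

## II. Random Threshold Networks

The weights $c_{ij}$, $1\le i,j\le N$, are independent. They equal $+1$ or $-1$ with probability $K/2N$ each, and $0$ otherwise. Node $j$ is an *input* of $i$ if $c_{ij}\ne0$. Given integer thresholds $\theta_i$, a state $\sigma\in\{\pm1\}^N$ is updated synchronously by

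$$F_\theta(\sigma)_i=\operatorname{sgn}\big(S_i(\sigma)-\theta_i\big),\qquad S_i(\sigma)=\sum_j c_{ij}\sigma_j ,$$

with $\operatorname{sgn}(0)=-1$. This is the model of [7], with $\theta_i=-h_i$. We always take $N\to\infty$ first, and "w.h.p." means with probability tending to one in this limit.

A Poissonian number of random signs, with mean number $v$, has a sum with law $q_v(j)=e^{-v}I_j(v)$, where $I_j$ is the modified Bessel function. For a uniform integer threshold $h$ the annealed damage is therefore

$$\bar d=K\,[q_K(h)+q_K(h+1)]\sim\sqrt{2K/\pi}\;e^{-h^2/2K}.\tag{1}$$

The asymptotic form holds as $K\to\infty$, uniformly for $0\le h\le K^{0.6}$ (Appendix A).

Let $\sigma\triangle\tau$ be the set of nodes at which two states differ. The *worst-case damage* is

$$D_\theta(t)=\frac1N\max_{\tau,\tau'}\big|F_\theta^t\tau\,\triangle\,F_\theta^t\tau'\big| .$$

We call $\theta$ *ordering* if $D_\theta(t)\le K2^{-t}$ for all $t$. In that case all states reach the same fixed point within $\log_2(KN)+1$ steps.

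For inhomogeneous thresholds we draw a *pool* of $N$ values independently from one of the two laws used in [7]:

- the Poissonian with mean $h$, for which we put $\beta=1$;
- the discretized Gaussian $\pi(j)\propto\exp[-(j-h)^2/2h^\beta]$ on $j\ge0$, with fixed $0<\beta<2$.

An *arrangement* is any assignment of the pool to the nodes, one value each. It may depend on the entire network. We write $s_h=h^{\beta/2}$ and $w_h=s_h\sqrt{\ln h}$. The letters $c,C$ denote positive constants that may change from line to line.

## III. Calculating the critical window

### A. Uniform threshold with bounded adjustments

We begin with a heuristic argument. Each value of the field $S_i$ near $h$ is taken by a fraction of about $\bar d/2K$ of the nodes. If a typical node has $v\gg1$ damaged inputs, its field moves by about $\sqrt v$. One step later, $v$ has become about $\bar d\sqrt v$. Damage thus saturates when fields move by about $\bar d$. It should die out if every field is separated from its threshold by a larger gap.

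**Theorem 1.** *There are absolute constants $c,C,K_0$ such that the following hold w.h.p. for $K\ge K_0$ and $0\le h\le K^{0.6}$.*

*(a) If $w\ge C\max(\bar d,\ln K)$, there is an ordering $\theta$ with $|\theta_i-h|\le w$ for all $i$.*

*(b) If $\bar d\ge C$ and $w\le c\bar d$, then every $\theta$ with $|\theta_i-h|\le w$ at all but $K^{-5}N$ nodes satisfies*

$$D_\theta(t)\ge c\,\bar d^{\,2}/K\ge 1/K\qquad\text{for all } t\le \frac{\ln N}{6\ln K}.$$

In (a) we allow negative thresholds when $w>h$. We construct a state that violates the update rule only slightly, and shift each threshold to stabilize it (Appendices C and D).

Part (b) has to cover exponentially many threshold vectors, each tailored to the network. We show that if the damage were small, any periodic state would be surrounded by a shell that the dynamics cannot cross inwards. A discrete intermediate value argument then gives a trajectory that stays away from the periodic state (Appendix E).

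### B. Poissonian and Gaussian thresholds

We now write

$$K=\frac{h^2}{\alpha\ln h},\qquad\text{so that}\qquad \bar d\asymp \frac{h^{1-\alpha/2}}{\sqrt{\ln h}} .\tag{2}$$

Here $\alpha$ lies in a fixed compact subset of $(0,\infty)$, and $\bar d$ still refers to the uniform threshold $h$. The annealed line of [7] is $\alpha=2$.

Exchanges can supply adjustments of order $w_h$, so Theorem 1 suggests an upper edge at $\bar d\asymp w_h$. They can also place a fraction of order $\bar d s_h/K$ of the nodes exactly at threshold. These nodes can sustain damage once $\bar d s_h$ is large, which suggests a lower edge.

**Theorem 2.** *There are constants $c,C$, depending on $\beta$, such that the following hold w.h.p. for sufficiently large $h$.*

*(a) If $\bar d\le cw_h$, in particular for fixed $\alpha>2-\beta$, some arrangement is ordering.*

*(b) If $\bar d\ge Cw_h$, in particular for fixed $\alpha<2-\beta$, every arrangement has $D_\theta(t)\ge1/K$ for all $t\le\ln N/(6\ln K)$.*

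*(c) For fixed $\alpha<2+\beta$ and any fixed $t$, some arrangement has $D_\theta(t)\ge1/K$.*

*(d) For fixed $\alpha>2+\beta$ and $p>0$, with $h$ large in terms of both, there is a $t$ independent of $N$ such that every arrangement has $D_\theta(t)\le K^{-p}$.*

The proof is in Appendix F. By Eq. (2), the edges of the window are

$$K_+=\frac{h^2}{(2-\beta)\ln h-2\ln\ln h+O(1)},\qquad K_-\sim\frac{h^2}{(2+\beta)\ln h}.$$

For Poissonian thresholds this gives $K_+\sim2K_c$ and $K_-\sim\frac23K_c$.

### C. Effect of correlations with the wiring

Call an arrangement *sign-blind* if it is chosen by a rule, possibly random, that sees only the pool and the wiring $|c_{ij}|$. The exchange algorithm of [7] is of this kind. So is any rule based on out-degrees or loops.

**Theorem 3.** *In the setting of Eq. (2), let $h$ be large and $\bar d\ge12$, as holds for fixed $\alpha<2$. Take any sign-blind arrangement and two independent uniform initial states $\tau,\tau'$. Then, for every fixed $t$,*

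$$\liminf_{N\to\infty}\frac1N\,\mathbb E\,|F_\theta^t\tau\triangle F_\theta^t\tau'|\ge \frac{\bar d}{16K}.$$

The proof is in Appendix G. The gain in Theorem 2(a) therefore requires the use of the signs.

## IV. Discussion

Threshold inhomogeneity gives a network a range of connectivities in which its phase can be selected without changing a link, a weight or the threshold histogram. Up to factors $h^{o(1)}$, this range is $1/s_h<\bar d<s_h$. It lies symmetrically about the annealed criterion on a logarithmic scale.

Several questions remain open. Theorems 1(b) and 2(b) concern the worst pair of initial states and logarithmic times. We have not proved them for random initial states or for longer times. The lower edge separates damage of at least $1/K$ from superpolynomially small damage, and we do not claim that the latter vanishes. Finally, we do not know whether the least adjustment in Theorem 1, divided by $\bar d$, has a limit.

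## Appendix A: Basic estimates

Throughout, $K$ is large and $0\le h\le K^{0.6}$. All parameters are fixed before $N\to\infty$, and each lemma is used for finitely many parameter values. The *mass* of a set $Z$ of nodes is $\|Z\|=K|Z|/N$.

For a reference state $\sigma$ and a second state $\tau$, put

$$u_i=S_i(\sigma)-h,\qquad \Delta_i=S_i(\tau)-S_i(\sigma),\qquad A=\sigma\triangle\tau,$$

$$U_y=\{i:\sigma_iu_i<-y\},\qquad \Psi_x(Z)=\frac KN\sum_{i\in Z}\Big(1+\frac{|u_i|}x\Big).$$

We call $\sigma$ *$y$-soft* if $U_y$ is empty.

Fix $\sigma$ and $\tau$, and let $v=\|A\|$. By the symmetry of the weights, the pairs $(u_i,\Delta_i)$ are independent copies of

$$(u,\Delta)=(X+Y-h,\,-2X).$$

Here $X$ and $Y$ are independent sums of $|A|$ and $N-|A|$ weights. Their laws are within total variation $K^2/N$ of $q_v$ and $q_{K-v}$. The next two inequalities also hold for these limit laws. First,

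$$\mathbb Ee^{bX}\le e^{v(\cosh b-1)},\qquad\text{which is at most } e^{vb^2}\text{ for }|b|\le1.\tag{A1}$$

In particular, $\mathbb Ee^{a|X|/s}\le C_a$ whenever $s\ge1$ and $v\le s^2$.

Second, let $\mu(x)=\sum_jq_K(j)e^{-|j-h|/x}$. For $x\ge1$, $v\le x^2$ and any function $G\ge0$,

$$\mathbb E\big[G(X);\,|u|\le5x+2|\Delta|\big]\le C\mu(x)\,\mathbb E\big[G(X)e^{5|X|/x}\big].\tag{A2}$$

Indeed, on this event $|Y-h|\le5x+5|X|$, so its indicator is at most $e^{5+5|X|/x}e^{-|Y-h|/x}$. Moreover, by Jensen's inequality,

$$2\mu(x)\ge\mathbb Ee^{-|u|/x}\ge\mathbb Ee^{-|X|/x}\,\mathbb Ee^{-|Y-h|/x}\ge e^{-1}\mathbb Ee^{-|Y-h|/x}.$$

**Lemma 1.** *Let $\ell=K/(h+\sqrt K)$. Then $\bar d\le2\ell$, and the following hold.*

*(a) $Kq_{K-v}(j)\asymp\bar d$ for $|j-h|\le\ell$ and $0\le v\le\ell^2/2$.*

*(b) $K\mu(x)\le C\bar dx$ for $1\le x\le\ell/2$. For every $\kappa>0$ there is $C_\kappa$ such that $K\mu(x)\le\kappa x^2$ for all $x\ge C_\kappa\max(\bar d,1)$.*

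*Proof.* With $v\sinh b=j$, Fourier inversion gives

$$q_v(j)=\frac{e^{v(\cosh b-1)-bj}}{2\pi}\int_{-\pi}^{\pi}e^{v\cosh b\,(\cos t-1)+ij(\sin t-t)}dt .$$

The exponent of the prefactor is $-j^2/2v+O(j^4/v^3)$. By Laplace's method, $q_v(j)\sim(2\pi v)^{-1/2}e^{-j^2/2v}$ uniformly for $|j|\le v^{2/3}$. This gives Eq. (1) and $\bar d\le2\ell$. It also gives (a), because $|j^2-h^2|/K\le2$ and $j^2[(K-v)^{-1}-K^{-1}]\le1$.

For all $j$ we have $Kq_K(j)\le C\bar d\,e^{|j-h|/\ell}$. For $|j|\le h$ this follows from $h^2-j^2\le2h|j-h|$, and for $|j|>h$ from the monotonicity of $I_j$ in $|j|$. Summation proves the first claim of (b), and the second when $x\le\ell/2$.

Now let $x>\ell/2$ and $a^2=\max(1,512/\kappa)$. If $h\le a\sqrt K$, then $\bar d\ge c_a\sqrt K$, and $\mu\le1$ suffices. Otherwise $b=1/(8x)\le h/2K$, and

$$\mu(x)\le\mathbb Ee^{bu}\le e^{Kb^2-bh}\le e^{-h/16x}\le512x^2/h^2\le\kappa x^2/K.\qquad\square$$

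We need three standard facts about the random graph.

*Weights of small sets.* We have $|u_i|\le h+k_i$, where $k_i$ is the in-degree. By Cauchy–Schwarz and the law of large numbers, w.h.p.

$$\Psi_x(Z)\le3K^2\sqrt{|Z|/N}\qquad\text{for all }\sigma,\ Z\text{ and }x\ge1.\tag{A3}$$

In particular, $\Psi_x(Z)\le1$ when $|Z|\le K^{-5}N$.

*Descendants.* Let $n_j(t)$ count the nodes reachable from $j$ in at most $t$ steps. Comparison with a branching process gives $\mathbb En_j(t)^2\le9K^{2t}$. By a union bound, w.h.p.

$$\max_jn_j(t)\le N^{3/4}\qquad\text{for }t\le\ln N/(6\ln K).\tag{A4}$$

For fixed $t$, the law of large numbers and Cauchy–Schwarz give, w.h.p.,

$$\sum_{j\in Z}n_j(t)\le4K^t\sqrt{|Z|N}\qquad\text{for all }Z.\tag{A5}$$

*Local states.* Call a state *local* if each spin is the same function of the node's weighted in-neighbourhood of fixed depth, possibly with independent random marks on the nodes. Frequencies of bounded-depth events converge in probability to their probabilities on the Poissonian Galton–Watson tree. On this tree, the signs of the links into the root are independent of the subtrees. Hence, for finitely many local states, the inputs of the root split by their joint values into independent Poissonian classes, with independent fair signs $c_{ij}\sigma_j$. For two local states, the empirical law of $(u_i,\Delta_i)$ thus converges to that of $(u,\Delta)$, with $v=\lim\|A\|$. This is the usual tree argument for diluted asymmetric networks [14].

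**Lemma 2.** *Let $r\ge2\ln K$. W.h.p. every nonempty $Z$ with $\|Z\|\le r/8$ spans fewer than $r|Z|$ links. Consequently, every set $A$ with $\|A\|\le r/16$ has the following properties.*

*(a) At most $|A|/2$ nodes have $3r$ or more inputs in $A$.*

*(b) There is $\hat A\supset A$ with $|\hat A|\le2|A|$ such that each node outside $\hat A$ has fewer than $2r$ inputs in $\hat A$.*

*Proof.* Put $\xi_n=eKn/(rN)$, which is below $1/2$ in the relevant range. The expected number of violating sets of size $n$ is at most

$$\binom Nn\xi_n^{rn}\le\big(e^2K\xi_n^{r-1}/r\big)^n\le\xi_n^n .$$

The sum over $n$ tends to zero. If (a) failed, $A$ together with $\lceil|A|/2\rceil$ such nodes would be a violating set. For (b), add nodes with at least $2r$ inputs in the current set, one at a time. After $|A|$ additions we would have a violating set. $\square$

## Appendix B: Counting pairs of states

The following inequality is a weighted version of the first-moment count of fixed points (compare [15]). It does not involve $\theta$, so it applies to all threshold vectors at once.

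**Lemma 3.** *Fix $x,y,L>0$ and a function $\varphi$ on $\mathbb Z^2$. Put $H=\mathbf 1_{|u|\le y}+6e^{-L-|u|/x}$. W.h.p., for all $\sigma$ and $\tau$,*

$$\frac KN\sum_i\varphi(u_i,\Delta_i)\le1+L\Psi_x(U_y)+L\Psi_x(A)+K(M-1),\tag{B1}$$

*where $M=\mathbb E[(1+H)e^{\varphi(u,\Delta)}]$ is evaluated at $v=\|A\|$.*

*Proof.* Let $\gamma(u)=e^{-L(1+|u|/x)}$. We may assume $L\ge1$, as it is in every application below, so that $\gamma\le e^{-L-|u|/x}$. Define

$$T_n=\sum_\sigma\sum_{|A|=n}\prod_i\gamma(u_i)^{\mathbf 1[i\in U_y]+\mathbf 1[i\in A]}\,e^{\varphi(u_i,\Delta_i)} .$$

The expectation of each product factorizes over $i$. For given $n$, the $i$th factor depends only on $\sigma_i$ and on whether $i\in A$. Keep these factors, and extend the sum to all sets $A$.

Summing over $\sigma_i$ gives $2$ if $|u|\le y$ and $1+\gamma$ otherwise. Summing over membership in $A$ gives $1+\gamma$. The product of the two is at most $1+H$, so $\mathbb ET_n\le M^N\le e^{N(M-1)}$.

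By Markov's inequality, $T_n\le e^{N/K+N(M-1)}$ for all $n$, except with probability at most $(N+1)e^{-N/K}$. Each term of $T_n$ obeys the same bound. Taking logarithms gives (B1). $\square$

From now on $C_1$ is a sufficiently large absolute constant, and Lemma 3 is used only with $L\ge1$.

**Lemma 4.** *Let $x\ge C_1\max(\bar d,1)$ and $B=\{i:|u_i|\le x+2|\Delta_i|\}$. W.h.p. the following hold for all $\sigma$ with $\Psi_x(U_x)\le x^2$ and all $\tau$.*

*(a) If $\Psi_x(A)\le x^2$, then*

$$\frac KN\sum_{i\in B}\Big(1+\frac{|u_i|+|\Delta_i|}{x}\Big)\le \frac{x^2}{32}.$$

*(b) For fixed $V\in[2^8x,x^2]$, if $\Psi_x(A)\le V$, then $\Psi_x(\{i\in B:|\Delta_i|\ge2^{10}x\})\le V/4$.*

*Proof.* Apply Lemma 3 with $y=x$, $L=1$ and a function $\varphi\ge0$ supported on $|u|\le x+2|\Delta|$. Then

$$M-1\le C\mu(x)+5\,\mathbb E[e^\varphi;\varphi>0].$$

In both cases we show that the last expectation is at most $C\mu(x)$. Lemma 1(b) then gives $K(M-1)\le x^2$, so the right side of (B1) is at most $4x^2$, which is the claim.

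For (a), take $\varphi=128[1+(|u|+|\Delta|)/x]$ on this support. There $\varphi\le256+768|X|/x$, and (A1) and (A2) apply.

For (b), take $\varphi=(16x^2/V)(1+|u|/x)$ on the part of the support where $|X|\ge2^9x$. There $\varphi\le80x|X|/V$. Put $b=85x/V<1/2$. By (A2), the expectation is at most $C\mu(x)$ times

$$\mathbb E\big[e^{b|X|};|X|\ge2^9x\big]\le e^{-512bx}\,\mathbb Ee^{2b|X|}\le2e^{-512bx+4Vb^2}\le2.\qquad\square$$

## Appendix C: Construction of a soft state

**Lemma 5.** *Let $x\ge C_1\max(\bar d,\ln K)$. There is a local state with $\|U_x\|\le1$ w.h.p., and w.h.p. an $x$-soft state exists.*

*Proof.* Put $z=x/5$ and $s_k=2^{k_0-k}z$, where $k_0\ge0$ is an integer with $s_0^2\ge K$. Let $g_k=0$ if $s_k>z$, and $g_k=\sqrt{zs_k}$ otherwise. Define tolerances by $y_0=0$ and $y_{k+1}=y_k+g_k$, so that $y_k<4z$.

Start from $\sigma^0=(-1,\dots,-1)$. Obtain $\sigma^{k+1}$ from $\sigma^k$ by flipping the set $A_k=U_{y_k}(\sigma^k)$. These states are local. Let $v_k=\lim\|A_k\|$, so that $v_0\le s_0^2$. We show that $v_k\le s_k^2$ and $s_k\ge1$ imply $v_{k+1}\le s_{k+1}^2$.

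Let $u_i,\Delta_i$ refer to the pair $(\sigma^k,\sigma^{k+1})$. All nodes satisfy $\sigma_i^{k+1}u_i\ge-y_k$. A node of $A_{k+1}$ also satisfies $\sigma_i^{k+1}(u_i+\Delta_i)<-y_{k+1}$. It therefore has $|\Delta_i|>g_k$ and $|u_i|\le y_k+|\Delta_i|$.

If $s_k>z$, then (A2) at scale $s_k$ gives $v_{k+1}\le CK\mu(s_k)$. If $1\le s_k\le z$, then (A2) at scale $z$ with $G=(2X/g_k)^4$ gives

$$v_{k+1}\le CK\mu(z)s_k^4/g_k^4=CK\mu(z)s_k^2/z^2 .$$

Both bounds are at most $s_k^2/4$ by Lemma 1(b). At the first $k$ with $s_k<1$ we have a local state with $\|U_{4z}\|\le1$ w.h.p.

To remove the remaining violations, apply Lemma 2(b) with $r=z/4$ and $A=U_{4z}$. Whatever we do on $\hat A$, the fields outside $\hat A$ change by less than $4r=z$. Those nodes thus satisfy $\sigma_iu_i\ge-5z$ afterwards.

By Lemma 2, each nonempty subset of $\hat A$ contains a node with fewer than $r$ inputs in that subset. Repeatedly choose such a node among the unvisited nodes of $\hat A$, and set its spin to the sign of its current $u_i$. Its field subsequently changes by less than $2r$. The final state is $5z$-soft. $\square$

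## Appendix D: Convergence from all initial states

The *margin* of node $i$ is $m_i=\sigma_i(S_i(\sigma)-\theta_i)$. If $F_\theta(\tau)_i\ne\sigma_i$, then $|\Delta_i|\ge m_i$.

**Lemma 6.** *Let $C_1\max(\bar d,\ln K)\le x\le K$ and $r=2^{13}x$. W.h.p. the following holds for all $\sigma$, $\theta$ and $Z\supset U_x$ with $\Psi_x(Z)\le2$. Suppose that*

$$m_i\ge\max(8r,|u_i|/2)\qquad\text{for all }i\notin Z.\tag{D1}$$

*Then $A_t=F_\theta^t\tau\triangle\sigma$ has mass at most $r/16$ for all $\tau$ and all $t\ge t_0=\lfloor\log_2K\rfloor-1$. If in addition $m_i\ge8r$ on $Z$, then $\theta$ is ordering.*

*Proof.* By (D1), each node of $A_{t+1}\setminus Z$ has $|u_i|\le2|\Delta_i|$ and $|\Delta_i|\ge2^{16}x$. It thus belongs to both sets estimated in Lemma 4.

Let $x_k=2^kx$, and let $k_0$ be least with $x_{k_0}\ge2K$. By (A3), $\Psi_{x_{k_0}}(A_0)\le x_{k_0}^2$. If $\Psi_{x_k}(A_t)\le x_k^2$ and $k\ge1$, Lemma 4(a) gives

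$$\Psi_{x_{k-1}}(A_{t+1})\le2\Psi_{x_k}(A_{t+1})\le x_k^2/16+4\le x_{k-1}^2 .$$

Hence $\Psi_x(A_{k_0})\le x^2$.

Next use Lemma 4(b) with $V=x^2,x^2/2,\dots$, down to the value in $[2^8x,2^9x)$. It shows that $\Psi_x(A_t)\le V$ implies $\Psi_x(A_{t+1})\le V/4+2\le V/2$. So $\Psi_x(A_t)$ falls below $2^9x=r/16$ and stays there. The number of steps needed is at most $\log_2(4K/x)+\log_2(x/2^8)\le t_0$.

If all margins are at least $8r$, every node of $A_{t+1}$ has at least $4r$ inputs in $A_t$. Lemma 2(a) gives $|A_{t+1}|\le|A_t|/2$ for $t\ge t_0$. Thus $D_\theta(t)\le2^{t_0+1-t}\le K2^{-t}$ for these $t$, and the bound is trivial for smaller $t$. $\square$

*Proof of Theorem 1(a).* Let $x=C_1\max(\bar d,\ln K)$ and $w'=\lceil2^{17}x\rceil$. Take an $x$-soft state $\sigma$ and put $\theta_i=h-w'\sigma_i$. Then $m_i=\sigma_iu_i+w'\ge\max(8r,|u_i|)$. Apply Lemma 6 with $Z=\emptyset$. $\square$

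## Appendix E: Proof of Theorem 1(b)

Let $\epsilon$ be a small absolute constant and assume $\bar d\ge\epsilon^{-2}$. Put

$$x=C_1\bar d,\qquad s=\epsilon\bar d,\qquad w=\epsilon^2\bar d .$$

Write $F=F_\theta$. Let $W=\{i:|\theta_i-h|>w\}$, a set of at most $K^{-5}N$ nodes. All the w.h.p. events used below are independent of the choice of $\theta$.

*Step 1: an invariant neighbourhood.* For $z\in\{x,2x,4x,\dots\}$, call $\sigma$ *$z$-good* if $\Psi_z(U_w)\le z^2/2$. By (A3), every state is $z$-good once $z\ge3K$.

Let $\sigma$ be $z$-good and put $\mathcal B_z=\{\tau:\Psi_z(\sigma\triangle\tau)\le z^2\}$. For $\tau\in\mathcal B_z$ we have $F\tau\triangle\sigma\subset U_w\cup W\cup B$, with $B$ as in Lemma 4 at scale $z$. Since $z^2/2+1+z^2/32\le z^2$, the map $F$ sends $\mathcal B_z$ into itself.

In particular $\tau=F\sigma$ lies in $\mathcal B_z$. A node of $U_w(\tau)\setminus W$ satisfies $\tau_iu_i\ge-w>\tau_i(u_i+\Delta_i)$. It therefore lies in $B$, and $|S_i(\tau)-h|\le|u_i|+|\Delta_i|$. With $\tau$ as reference state, Lemma 4(a) gives $\Psi_{z/2}(U_w)\le z^2/16+1\le z^2/8$. Thus $F\sigma$ is $(z/2)$-good when $z\geq 2x$.

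It follows that every periodic state is $x$-good, and that its neighbourhood $\mathcal B_x$ is invariant.

*Step 2: a shell that cannot be crossed.* Let $T=\lfloor\ln N/(6\ln K)\rfloor$. Since $D_\theta$ is nonincreasing, it suffices to show $D_\theta(T)\ge s^2/2K$. Suppose not, and fix a periodic state $\sigma$. Its orbit lies in the image of $F^T$, so

$$\|F^t\sigma\triangle\sigma\|<s^2/2\qquad\text{for all }t.\tag{E1}$$

As $U_w\subset W\cup(F\sigma\triangle\sigma)$, we also have $\|U_w\|\le s^2$. We claim that

$$\tau\in\mathcal B_x,\quad s^2\le\|\tau\triangle\sigma\|\le2s^2\quad\Longrightarrow\quad\|F\tau\triangle\sigma\|\ge s^2.\tag{E2}$$

Use Lemma 3 at scale $\tilde x=x/\epsilon^2$, with $y=w$, $L=6\ln(1/\epsilon)$ and $\varphi=-\mathbf 1_\Gamma$, for an event $\Gamma$ concerning $(u,\Delta)$. Since $\Psi_{\tilde x}(Z)\le\|Z\|+\epsilon^2\Psi_x(Z)$, both $\Psi$ terms in (B1) are at most $C\epsilon^2\bar d^2$. By Lemma 1,

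$$K\,\mathbb EH\le C\bar dw+C\epsilon^6\tilde x^2\le C\epsilon^2\bar d^2 .$$

Also $M-1\le\mathbb EH-\mathbb P(\Gamma)/2$. Hence, for $\tau\in\mathcal B_x$ with $\|A\|\le2s^2$,

$$\|\{i:(u_i,\Delta_i)\in\Gamma\}\|\ge\tfrac12K\,\mathbb P(\Gamma)-C\epsilon^2\ln(1/\epsilon)\,\bar d^2.\tag{E3}$$

If $K\mathbb P(\Gamma)\ge c\epsilon\bar d^2$ with $c$ absolute, the right side is at least $3s^2$ for small $\epsilon$.

Take $\Gamma=\{u<-w,\ u+\Delta>w\}$. This event contains $\{X\le-s/2,\ |Y-h|\le s/4\}$. For $s^2\le v\le2s^2$ we have $\mathbb EX^4\le4v^2$, so symmetry and the Paley–Zygmund inequality give $\mathbb P(X\le-s/2)\ge c$. Lemma 1(a) gives $K\mathbb P(|Y-h|\le s/4)\ge c\bar ds$.

The nodes satisfying $\Gamma$ therefore have mass at least $3s^2$. Those outside $W\cup U_w$ have $\sigma_i=-1$ and $F(\tau)_i=+1$. This proves (E2).

*Step 3: a chain of states.* Apply (E3) with $\tau=\sigma$ and $\Gamma=\{|u|\le s\}$. It shows that the nodes with $|u_i|\le s$ have mass at least $3s^2$. Flip $n=\lceil s^2N/K\rceil$ of them one at a time. This gives a chain $\sigma=\tau_0,\tau_1,\dots,\tau_n$ in $\mathcal B_x$.

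We show by induction that for each $t\le T$, some $j$ has $\|F^t\tau_j\triangle\sigma\|\ge s^2$. For $t=0$ take $j=n$. Given the statement for $t<T$, take the least such $j$. It is positive by (E1). By (A4), $F^t\tau_j$ and $F^t\tau_{j-1}$ differ at no more than $N^{3/4}$ nodes, so $\|F^t\tau_j\triangle\sigma\|\le2s^2$. Since $F^t\tau_j\in\mathcal B_x$, (E2) gives the statement for $t+1$.

At $t=T$, both $F^T\tau_j$ and $\sigma$ lie in the image of $F^T$. Hence $D_\theta(T)\ge s^2/K$, a contradiction. $\square$

The idea of following the boundary between two fates along a path of initial conditions is borrowed from edge tracking in continuous systems [16].

## Appendix F: Proof of Theorem 2

Both threshold laws $\pi$ have the following properties, by Stirling's formula in the Poissonian case. For fixed $a>0$, each of the tails beyond $h\pm aw_h$ has probability $h^{-a^2/2+o(1)}$. Also $\pi(j)\ge c/s_h$ for $|j-h|\le s_h$.

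In particular, w.h.p. fewer than $K^{-5}N$ values of the pool lie outside $h\pm5w_h$. We call these values *outliers*. Note also that $w_h=o(\sqrt K)$ and $w_h=o(\ell)$.

**Part (b).** Apply Theorem 1(b) with $w=5w_h$.

**Part (a).** The hypothesis implies $\alpha\ge2-\beta-o(1)$. Put $w=\frac12\sqrt{2-\beta}\,w_h$ and $x=2^{-17}w$. For small $c$, Lemmas 5 and 6 apply, with $8r=w/2$. Let $\sigma$ be $x$-soft.

For a set $I$ of integers, use Lemma 3 with $\tau=\sigma$, $y=x$, $L=1$ and $\varphi=\frac12\mathbf 1_{u\in I}$. Since $e^{1/2}-1<0.65$ and $\mu(x)\le x^2/K$, we get

$$|\{i:u_i\in I\}|/N\le1.3\,\mathbb P(u\in I)+h^{\beta-2+o(1)} .$$

By (A1), $\mathbb P(u\ge-11w_h)\le h^{-\alpha/4+o(1)}$. So $R=\{i:u_i\ge-11w_h\}$ has at most $h^{-(2-\beta)/4+o(1)}N$ nodes. Since $\mathbb P(u+h>-8r)=\frac12+o(1)$, the set $R'=\{i:S_i(\sigma)\le-8r\}$ has at least $N/4$ nodes. It is disjoint from $R$.

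The pool has $h^{-(2-\beta)/8+o(1)}N>|R|$ values in each of the intervals $[h-5w_h,h-w]$ and $[h+w,h+5w_h]$. We can therefore assign it as follows.

1. Nodes of $R$ with $\sigma_i=+1$ receive values from the lower interval, and the other nodes of $R$ from the upper interval.
2. The outliers go to nodes of $R'$.
3. The remaining values are assigned arbitrarily.

On $R$ we have $m_i\ge\sigma_iu_i+w\ge\max(8r,|u_i|)$. Outside $R$, softness forces $\sigma_i=-1$. There, a node without an outlier has $m_i\ge|u_i|-5w_h\ge|u_i|/2\ge8r$. A node with an outlier has $m_i\ge8r$, because $\theta_i\ge0$. Apply Lemma 6 with $Z$ the set of nodes that carry outliers.

**Part (c).** By (b), we may assume $2-\beta\le\alpha<2+\beta$. Put $x=5w_h$, so that $\bar d=o(x)$ and $\bar dx\to\infty$. Let $\sigma$ be the local state of Lemma 5.

Set $\theta_i=S_i(\sigma)$ whenever $|u_i|\le s_h$. Give the other nodes independent thresholds, with law proportional to $\pi(j)-q_K(j)\mathbf 1_{|j-h|\le s_h}$. This is nonnegative because $q_K(j)\le C/\sqrt K=o(1/s_h)$.

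The empirical law of $\theta$ tends to $\pi$, so changing $o(N)$ entries makes it an arrangement of the pool. By (A5), this change affects $o(N)$ spins at any fixed time, and we may ignore it.

Consider two trajectories. One starts at $\sigma$. The other starts at $\sigma$ with each spin flipped independently with probability $2/K$. All their states are local.

For either trajectory, let $v_t$ be the limiting mass of its difference from $\sigma$. A node that differs from $\sigma$ at time $t+1$ lies in $U_x$, or carries an outlier, or has $|u_i|\le x+|\Delta_i|$. By (A2) and Lemma 1(b), $v_t\le x^2$ implies

$$v_{t+1}\le2+CK\mu(x)\le C\bar dx\le x^2 .$$

So $v_t\le C\bar dx=o(\ell^2)$ for all $t$.

Let $e_t$ be the limiting mass of the difference between the two trajectories. Then $e_0=2$. Assume $e_t\ge2$. Split the root's field in the state $\sigma$ as $Y+X_0+X_1+X_2$. These independent terms come from the inputs at which, respectively, neither trajectory, both, only the first, or only the second differs from $\sigma$. The variances of $X_1$ and $X_2$ sum to $e_t$. By symmetry, suppose that of $X_1$ is at least $1$.

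The trajectories differ at the root at time $t+1$ if

$$X_0=0,\qquad -\ell/4\le X_1<0\le X_2\le\ell/4,\qquad |Y+X_1+X_2-h|\le s_h .$$

The function $q_v(0)$ decreases in $v$, is of order $v^{-1/2}$ for $v\ge1$, and satisfies $q_1(0)<1/2$. So the first event has probability at least $c(\bar dx)^{-1/2}$. By Chebyshev's inequality, the second has probability at least $c$. Given these two, the third has probability at least $c\bar ds_h/K$ by Lemma 1(a). Therefore

$$e_{t+1}\ge c\,\bar ds_h(\bar dx)^{-1/2}=h^{(2+\beta-\alpha)/4+o(1)}\ge2 .$$

Thus $e_t\ge2$ for all $t$, which proves (c).

**Part (d).** Put $\nu=(\alpha-2-\beta)/4$. Choose an integer $l$ with $\nu l>2p+1$, and let $\zeta=K^{-2(l+p)-6}$. Let $x=aw_h$, with the constant $a$ so large that w.h.p. fewer than $\zeta N$ pool values lie outside $h\pm x$. Put $r=2^{13}x$. For large $h$, Lemma 1(a) gives

$$\lambda:=K\,\mathbb P(|u|\le16r+1)\le C\bar dr\le h^{-\nu}.$$

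Iterate the network with uniform threshold $h$ from $(-1,\dots,-1)$. The limiting mass of the difference between successive states shrinks by at least the factor $\bar d<1$ at each step. To see this, flip the differing inputs of the root one at a time and use a union bound. After boundedly many steps we obtain a local state $\sigma$ with $|U_x|\le\zeta N$ w.h.p.

Let $Z_0=\{i:|u_i|\le16r\}$. W.h.p. $\Psi_x(Z_0)\le C\lambda\le1$. On the tree, the number of inputs in $Z_0$ is Poissonian with mean at most $1$. It reaches $r$ with probability at most $(e/r)^r<\zeta$.

Now take any arrangement. Let $W$ consist of $U_x$, the nodes with $|\theta_i-h|>x$, and the nodes with at least $r$ inputs in $Z_0$. Then $|W|\le3\zeta N$. Outside $Z=Z_0\cup W$ we have $m_i\ge|u_i|-x\ge|u_i|/2\ge8r$. By Lemma 6, every trajectory has $\|A_t\|\le r/16$ for $t\ge t_0$.

A node of $A_{t+1}\setminus Z$ has at least $4r$ inputs in $A_t$, hence at least $3r$ in $A_t\setminus Z_0$. Lemma 2(a) gives

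$$|A_{t+1}\setminus Z_0|\le3\zeta N+\tfrac12|A_t\setminus Z_0| .$$

So $|A_t\setminus Z_0|\le7\zeta N$ for all $t\ge t_1$, where $t_1$ does not depend on $N$.

Suppose two trajectories differ at node $i$ at time $t_1+l$. Then there is a walk $i_0\to\dots\to i_l=i$ such that they differ at $i_k$ at time $t_1+k$ for every $k$. There are two cases.

If the walk leaves $Z_0$, then $i$ is reached within $l$ steps from a set of at most $14(l+1)\zeta N$ nodes. By (A5), this accounts for at most $K^{-p}N/2$ nodes $i$.

Otherwise $i$ ends a walk of length $l$ inside $Z_0$. On the tree, given the root's in-degree $k$ and its subtrees, its field is a sum of $k$ fair signs. Each step of the walk therefore multiplies the expected number of such walks by $\mathbb E[k;|u|\le16r]\le\lambda$. The limiting fraction of such $i$ is at most $\lambda^l\le K^{-p}/4$, and this set does not depend on the arrangement.

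Together the two cases give $D_\theta(t_1+l)\le K^{-p}$. $\square$

## Appendix G: Proof of Theorem 3

Consider a node with threshold $\theta\ge0$ and $k\ge2$ inputs carrying independent fair signs. Let $\psi(n)$ be the probability that flipping $n$ given inputs changes its output. Then $\psi(1)$ is the probability $p_s(k,\theta)$ of [7] that $k-1$ signs sum to $\theta$ or $\theta+1$. Direct calculation gives $\psi(2)=\psi(1)$ and $\psi(k)\ge\psi(1)$.

For $1\le n<k$, there are two sets of $n$ inputs whose symmetric difference has size two. The triangle inequality gives $\psi(2)\le2\psi(n)$. Hence $\psi(n)\ge p_s/2$ for all $n\ge1$.

Call a node *regular* if $|k_i-K|\le K^{0.6}$ and $|\theta_i-h|\le5w_h$. For regular nodes $\theta_i^2/2k_i=h^2/2K+o(1)$. By the de Moivre–Laplace theorem, $p_s\ge\eta:=\bar d/2K$ for large $h$.

W.h.p. the irregular nodes have mass at most $1$. Apply Lemma 2(b) to them with $r=K/8$. This gives a set $Q$ of at least $(1-2/K)N$ regular nodes, each with at least $K/2$ inputs in $Q$.

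Condition on the wiring and the thresholds. The signs remain independent and fair. We claim that a node of $Q$ whose in-neighbourhood of depth $t$ is a tree is damaged at time $t$ with probability at least $\eta/4$.

This is clear for $t=0$. For $t>0$, its inputs are damaged independently at time $t-1$, and the signs of its incoming links are independent of their states. By induction, the probability is at least

$$\frac\eta2\Big[1-(1-\eta/4)^{K/2}\Big]\ge\frac\eta2\big(1-e^{-\bar d/16}\big)\ge\frac\eta4 .$$

W.h.p. all but $o(N)$ nodes have such a neighbourhood, and the theorem follows. $\square$
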